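\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\E{\mathbf{E}}\def\P{\mathbf{P}}\def\R{\mathbb{R}}
\def\cX{\mathcal{X}}\def\cK{\mathcal{K}}\def\cB{\mathcal{B}}
\def\dist{{\rm d}}\def\err{{\rm err}}\def\one{\mathbf{1}}

\begin{document}
\title{The Price of Constraint Randomization:\\
Lower Bounds for Random Multi-Constraint Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a convex feasible set is accessible only through projections onto
freshly sampled supersets, and that the expected squared distance to a sample
is at least $\rho$ times the squared distance to the set. In this model of
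Wang, Chen, Liu and Gu, $O(1/(\rho\epsilon^2))$ projected points suffice for
accuracy $\epsilon$. We prove that no algorithm and no batch size can improve
this bound by more than a constant factor when $\rho\le 1/100$, even if the
objective is a known linear function. In dimension $n$, and for all $\rho$
bounded away from $1$, we show that the complexity is
$\min\{n,\epsilon^{-2}\}/\rho$ up to logarithmic factors. This second lower
bound holds with polynomially many constraints and a feasible set that contains
a known ball of constant radius. It applies at $\rho=0.99$, whereas one
projection suffices at $\rho=1$. The main ingredient is a family of accurate
outer approximations of a polyhedral cone for which, at every query point,
almost all projections are determined by polylogarithmically many inequalities.
\end{abstract}

\section{Introduction}

This paper is about the oracle complexity of the problem
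\begin{equation}\label{prob}
\begin{split}
&\text{minimize }\ F(x)\\
&\text{subject to }\ x\in\cX=\cap_{\omega=1}^m\cX_\omega,
\end{split}
\end{equation}
where $F$ is convex, the sets $\cX_\omega\subset\R^n$ are closed and convex,
and $m$ is large. The constraints are reached through the sampling oracle of
Wang, Chen, Liu and Gu \cite{WCLG}. An algorithm names a point, the oracle
draws $M$ of the sets at random, and the algorithm receives the $M$ projections
of its point. The quality of the samples is measured by a constant $\rho$ such
that
\begin{equation}\label{reg}
\E\big[\dist^2(x,\cX_\omega)\big]\ge\rho\,\dist^2(x,\cX),
\qquad\forall\ x\in\R^n.
\end{equation}
This is the general condition under which the analysis of
\cite[Section 3]{WCLG} operates.

Methods that alternate subgradient steps with random projections were analyzed
by Nedi\'c \cite{Ned} and by Wang and Bertsekas \cite{WB}. The paper
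\cite{WCLG} introduced three ways to combine $M$ projected points: averaging
them, taking the farthest, and projecting onto the polyhedron that they define.
It proved the rates $O(1/\sqrt k)$ and $O(\log k/k)$ after $k$ iterations for
convex and strongly convex objectives. In its experiments the polyhedral scheme
gains more than a factor $M$ from a batch of size $M$. Proximal, smoothed,
minibatch and adaptive variants followed \cite{PN,FANC,NN,CN}.

Such rates are usually called optimal because they match the lower bounds for
stochastic optimization without sampled constraints \cite{NY,ABRW}; see, e.g.,
\cite{WCLG,FANC}. Those bounds measure the cost of learning $F$, and say
nothing about the number of constraint samples. There are reasons to expect
that number to be much smaller. With exact projections, $O(1/\epsilon)$
projections suffice even for stochastic objectives \cite{TJNO}. For fixed $m$,
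Kundu, Bach and Bhattacharyya \cite{KBB} need only $O(1/\epsilon)$ projections
onto each set when $F$ is smooth. Under \eqref{reg}, the feasibility problem is
solved at a linear rate \cite{NRP}.

The closest lower bounds that we know concern other oracles. Woodworth and
Srebro \cite{WS} treat finite sums with a proximal oracle, with no regularity
condition linking the terms. Garber \cite{Gar} shows that weak proximal oracles
do not allow acceleration, using projections onto nonconvex sets of sparse
points. Neither gives a bound under \eqref{reg}. The difficulty is that when
$\rho$ is a constant, a violated constraint is detected with constant
probability, so nothing can be hidden in rarely sampled sets.

We show that the sampled constraints alone are responsible for the slow rate.
Our contributions are the following.
\begin{enumerate}[(i)]
\item We construct families of sets that satisfy \eqref{reg} with $\rho$ as
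close to $1$ as desired, although at any query point almost every projection
conveys only polylogarithmically many bits about $\cX$
(Theorem~\ref{thm-sparse}).
\item We deduce the sample complexity in every dimension, up to logarithmic
factors (Theorem~\ref{thm-dim}). The lower bound holds for all randomized
algorithms, a known linear objective, and a feasible set with a large known
inscribed ball.
\item By a second construction we remove all logarithms in high dimension
(Theorem~\ref{thm-sharp}). Hence the basic method with $M=1$ is optimal up to
an absolute constant, and no feasibility update scheme has a better worst-case
sample efficiency. Table~\ref{tab} summarizes the results.
\end{enumerate}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline\hline
Objective and goal & Exact projections & Sampled projections\\
\hline
Linear, error $\epsilon$, dimension $n$ & $1$ &
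$\widetilde\Theta\big(\min\{n,B^2D^2/\epsilon^2\}/\rho\big)$\\
\hline
Linear, error $\epsilon$, any dimension & $1$ &
$\Theta\big(B^2D^2/(\rho\epsilon^2)\big)$\\
\hline
$\frac\sigma2\|x-a\|^2$,\ \ $\|\hat x-x^*\|^2\le\epsilon$, any dimension & $1$ &
$\Theta\big(B^2/(\rho\sigma^2\epsilon)\big)$\\
\hline\hline
\end{tabular}
\caption{Number of projected points needed for a known objective and small
$\epsilon$. Here $B$ bounds the gradients and $D$ the diameter. The first row
is for $\rho$ bounded away from $1$, the others for $\rho\le1/100$. The lower
bounds in the last column are the new results.}\label{tab}
\end{table}

Section 2 fixes the model and records the upper bounds. Section 3 gives the
main construction. Section 4 obtains the exact rates and discusses their
consequences, and Section 5 concludes.

\paragraph{Notations} We write $x'$ for the transpose, $\|x\|$ for the
Euclidean norm, $\cB$ for the closed unit ball, $\Pi_Y$ for the projection onto
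$Y$, and $\dist(x)=\dist(x,\cX)$. The standard basis vectors are $e_i$, the
all-ones vector is $\one$, and $[N]=\{1,\dots,N\}$. For $\lambda\in\R^N$ and
$I\subset[N]$ we put $\lambda(I)=\sum_{i\in I}\lambda_i$. The vector $w_{-j}$
is $w$ without its $j$th coordinate. An optimal solution of \eqref{prob} is
$x^*$, and $F^*=F(x^*)$.

\section{The Sampling Oracle and Benchmark Rates}

A \emph{method} knows $F$ and all parameters. It may randomize, and its memory
and computation are unlimited. In one \emph{call} it chooses any $x\in\R^n$.
The oracle then draws $M$ indices uniformly without replacement, independently
of the past, and returns the corresponding projections of $x$. We let it reveal
the indices too, which only strengthens the lower bounds. After $k$ calls, and
so $kM$ projected points, the method outputs $\hat x$.

\begin{assumption}\label{a1}
The sets $\cX_\omega$ are closed, convex and contained in $(D/2)\cB$, and
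$\cX\ne\emptyset$. The function $F$ is convex on $\R^n$, and its subgradients
on $D\cB$ have norm at most $B$.
\end{assumption}

\begin{assumption}\label{a2}
Inequality \eqref{reg} holds for $\omega$ uniform on $[m]$.
\end{assumption}

We add the optimality error and the distance to feasibility, and put
\[
\err(x)=F(\Pi_\cX x)-F^*+B\,\dist(x).
\]
Both terms are needed. For a linear objective the first term alone is made
small, with no call at all, by going far along $-\nabla F$.

\subsection{Upper Bounds}

Parts (a) and (b) below come from the argument of \cite{WCLG} with tuned
stepsizes, and part (c) is the classical center-of-gravity method. We include
proofs in order to have the bounds in our error metric.

\begin{proposition}[Benchmarks]\label{prop}
Let Assumptions \ref{a1} and \ref{a2} hold and let $M=1$. Let $x_0=0$ and
$x_{t+1}=\Pi_{\cX_{\omega_t}}(x_t-\alpha_tg_t)$, where $g_t$ is an unbiased
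subgradient at $x_t$ with second moment at most $B^2$.
\begin{enumerate}[(a)]
\item If $\alpha_t=D\sqrt\rho/(3B\sqrt k)$, then
$\E[\err(\frac1k\sum_{t<k}x_t)]\le3BD/\sqrt{\rho k}$.
\item If $F-\frac\sigma2\|\cdot\|^2$ is convex and
$\alpha_t=2/(\sigma(t+2))$, then
$\E\|x_k-x^*\|^2\le36B^2/(\rho\sigma^2k)$.
\item Let $\epsilon\le BD$ and $J=\lceil3n\ln(8BD/(\epsilon\sqrt\rho))\rceil$.
Some method with $J\lceil(2/\rho)\ln(4J)\rceil$ calls has
$\err(\hat x)\le\epsilon$ with probability at least $3/4$.
\end{enumerate}
\end{proposition}

\begin{proof}
On $D\cB$ the convex function $\Psi(x)=F(x)-F^*+2B\dist(x)$ satisfies
$\Psi\ge\err\ge0$. Let $y_t=x_t-\alpha_tg_t$ and
$E_t=\E\|x_t-x^*\|^2$, and take $\sigma=0$ in (a). The projection inequality
and \eqref{reg} give $E_{t+1}\le\E[\|y_t-x^*\|^2-\rho\dist^2(y_t)]$. Expanding
the square and using $\dist(x_t)\le\dist(y_t)+\alpha_t\|g_t\|$, we obtain
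\begin{align*}
E_{t+1}&\le(1-\sigma\alpha_t)E_t-2\alpha_t\E\Psi(x_t)+5\alpha_t^2B^2
+\E[4\alpha_tB\dist(y_t)-\rho\dist^2(y_t)]\\
&\le(1-\sigma\alpha_t)E_t-2\alpha_t\E\Psi(x_t)+9\alpha_t^2B^2/\rho.
\end{align*}
Summing over $t$ gives (a). Multiplying by $(t+1)(t+2)$ and summing gives (b).

For (c), let $r=\epsilon\sqrt\rho/(8B)$, start from the body $D\cB$, and run
$J$ rounds. In each, make $\lceil(2/\rho)\ln(4J)\rceil$ calls at the centroid
$x$. If a reply $p$ has $\|x-p\|\ge r$, cut through $x$ with normal $x-p$. This
keeps the ball $x^*+r\cB$, since $(x-p)'(x^*-x)\le-\|x-p\|^2$. Otherwise record
$x$ and cut with a subgradient, stopping if it is zero.

Each cut multiplies the volume by at most $1-1/e$ \cite{Gru}. So unless we
stop, a subgradient cut removes a point of $x^*+r\cB$. In both cases some
recorded point has $F(x)\le F^*+Br$. Since $\dist(x,\cX_\omega)\le\dist(x)$,
\eqref{reg} gives $\P(\dist^2(x,\cX_\omega)\ge\rho\dist^2(x)/2)\ge\rho/2$.
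Hence with probability at least $3/4$ all recorded points have
$\dist(x)\le r\sqrt{2/\rho}$. The one with the least value of $F$ then has
$\Psi\le\epsilon$.
\end{proof}

\subsection{Hard Collections}

Each of our constructions handles two objectives at once.

\begin{definition}
A finite collection of constraint families is \emph{$(N,c)$-hard for $k$ calls}
if there is a vector $f$ with $\|f\|\le2$ such that every method making $k$
calls satisfies the following.
\begin{enumerate}[(a)]
\item For $F(x)=\frac B4f'x$, on some family in the collection,
$\P\big(\err(\hat x)\ge cBD/\sqrt N\big)\ge\frac12$.
\item For $F(x)=\frac\sigma2\|x+\frac D2f\|^2$ with $\sigma=B/(2D)$, on some
family in the collection,
$\P\big(\|\hat x-x^*\|^2\ge cB^2/(\sigma^2N)\big)\ge\frac12$.
\end{enumerate}
\end{definition}

By scaling, we take $B=4$, $D=2$ and $\sigma=1$ in all proofs. Our sets will be
cones intersected with $\cB$, and the next lemma lets us ignore the ball.

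\begin{lemma}\label{lem-cone}
Let $\cK\subset\cK_\omega$ be closed convex cones.
\begin{enumerate}[(a)]
\item $\Pi_{\cK\cap\cB}x=\Pi_\cK x/\max\{1,\|\Pi_\cK x\|\}$.
\item If \eqref{reg} holds for $\cK$ and the $\cK_\omega$, then it holds with
the same $\rho$ for their intersections with $\cB$.
\item If $p=\Pi_\cK(-f)$, then $f'p=-\|p\|^2$ and
$\min_{x\in\cK\cap\cB}f'x=-\|p\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p=\Pi_\cK x$ we have $(x-p)'p=0$, and $(x-p)'w\le0$ for $w\in\cK$. With
$x=-f$ this gives (c). It also gives $\|x-w\|^2\ge\|x-p\|^2+\|p-w\|^2$ on
$\cK$, with equality when $w$ is a multiple of $p$. This proves (a) and
\[
\dist^2(x,\cK\cap\cB)=\dist^2(x,\cK)+(\|\Pi_\cK x\|-1)_+^2 .
\]
As $\|\Pi_\cK x\|^2=\|x\|^2-\dist^2(x,\cK)$, the last term does not decrease
when $\cK$ is replaced by $\cK_\omega$, and (b) follows.
\end{proof}

\paragraph{Padding.} Suppose that $m_0$ sets satisfy \eqref{reg} with a constant
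$\rho_1\ge\rho$. Add copies of $\cB$ until there are
$m=\lfloor m_0\rho_1/\rho\rfloor$ sets. We call the original sets
\emph{informative}. Their proportion $\nu=m_0/m$ lies in
$[\rho/\rho_1,2\rho/\rho_1]$, so the padded family satisfies
Assumption~\ref{a2}.

\section{A Lower Bound in Every Dimension}

In this section the feasible set is given by $N$ linear inequalities, each of
which hides one sign, as in the classical example of Nemirovski and Yudin
\cite{NY}. One exact projection can reveal all the signs. Each sampled set will
enforce most of the inequalities, and yet a projection onto it will depend on
very few of them.

\subsection{Sparse Projections and Sample Complexity}

Fix $\rho_0<1$. Choose $\theta$ such that $1/\theta$ is a positive integer and
$\rho_1:=1-3\theta\ge\max\{\rho_0,1/2\}$. Constants in this section may depend
on $\theta$. Let
\[
\ell=\lceil\log_2N\rceil,\qquad L=12\ell/\theta,\qquad
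q\in[2L\ell,4L\ell)\ \text{a power of two},\qquad\delta=1/(4q\ell).
\]
We take $N$ large, so that in particular $1+q^2\le N$.

Let $G_1,\dots,G_N\subset\mathbb F_q^2$ be the graphs of $N$ distinct
polynomials of degree less than $\ell$ over the field $\mathbb F_q$. Each graph
has $q$ points, and two graphs share fewer than $\ell$ points. This is the
superimposed code of Kautz and Singleton \cite{KS}. Let $u_i\in\R^{q^2}$ be the
indicator vector of $G_i$ divided by $\sqrt q$, and let
$U\lambda=\sum_i\lambda_iu_i$.

Write $x=(s,y,z)\in\R\times\R^N\times\R^{q^2}$. Any further coordinates of
$\R^n$ receive zero coefficients in all the vectors below. For
$\xi\in\{-1,1\}^N$ define
\[
a_i=(-1,\ \theta\xi_ie_i,\ \theta u_i),\qquad
\cK=\{x\mid a_i'x\le0,\ \forall i\in[N]\},\qquad\cX=\cK\cap\cB .
\]
Since $\|a_i\|^2=1+2\theta^2\le1+\theta$, the set $\cX$ contains the ball of
radius $1/3$ about $(1/2,0,0)$.

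A \emph{label} $\omega$ consists of a set $T\subset\mathbb F_q^2$ and, for each
$i\in[N]$, a shift $\kappa_i\in\{0,\dots,\ell\}$ and a class $j_i\in[L]$. Given
a label, let $S=\{i\mid G_i\cap T=\emptyset\}$ and define $h_i\in[-1,1]^L$ by
\[
h_i=-\delta\kappa_ie_{j_i}\quad(i\in S),\qquad
h_i=\one-\delta\kappa_ie_{j_i}\quad(i\notin S).
\]
For $I\subset[N]$ consider the polyhedral cone
\[
\cK_{\omega,I}=\{x\mid\exists\,\tau\in\R^L_+\ \text{such that}\
a_i'x\le h_i'\tau,\ \forall i\in I\}.
\]
We put $\cK_\omega=\cK_{\omega,[N]}$ and $\cX_\omega=\cK_\omega\cap\cB$. Then
\begin{equation}\label{sandwich}
\cK\subset\cK_\omega\subset\{x\mid a_i'x\le0,\ \forall i\in S\}.
\end{equation}
In words, a point may violate the inequalities outside $S$, at the price of
satisfying those in $S$ with small unequal margins. The code will ensure that
the projection finds this trade worthwhile whenever many inequalities are
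involved. The margins then break the ties among them.

\begin{theorem}[Sparse Projections]\label{thm-sparse}
For all large $N$ there are a list of $N^2$ labels and an integer
$R=O(\log^{11}N)$ such that the following hold for every $\xi$.
\begin{enumerate}[(a)]
\item The sets $\cX_\omega$ have intersection $\cX$ and satisfy \eqref{reg}
with constant $\rho_1$.
\item For every $x\in\R^n$, and for all but at most $2N$ of the labels, there
is $I\subset[N]$ with $|I|\le R$ and $\Pi_{\cK_\omega}x=\Pi_{\cK_{\omega,I}}x$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower Bound in Dimension $n$]\label{thm-dim}
For each $\rho_0<1$ there are $c>0$ and $N_0$ with the following property. Let
$0<\rho\le\rho_0$, $N\ge N_0$ and $n\ge2N$. There is a collection of families
of $m\le N^2/\rho$ sets in $\R^n$, satisfying Assumptions \ref{a1} and
\ref{a2}, that is $(N,c)$-hard for $k$ calls whenever
\[
kM\le\frac{cN}{\rho\ln^{12}N}.
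\]
All its feasible sets contain one and the same ball of radius $D/6$.
\end{theorem}

\subsection{Proofs of Theorems 1 and 2}

We first choose the labels. For a label and for $w\in\R^N$, $v_0\in\R$,
$v\in\R^{q^2}$ and $\tau\in\R^L$, let
\begin{equation}\label{phi}
\phi_i=w_i-v_0-u_i'v-h_i'\tau,\quad
Z_0=|\{i\mid\phi_i>0\}|,\quad
Z_1=|\{i\mid\phi_i>\delta\one'\tau/L\}|.
\end{equation}
Put $r=1+q^2+L$ and $\beta=(3r+6)\ln N$. We call the label \emph{unbalanced for
$w$} if there are $v_0$, $v$ and a nonzero $\tau\ge0$ with
\begin{equation}\label{unbal}
Z_0>8L(Z_1+\beta)+\beta+2 .
\end{equation}
We will exclude this by using geometrically distributed shifts. The use of
memoryless shifts to prevent near-ties is familiar from, e.g., Miller, Peng and
Xu \cite{MPX}.

\begin{lemma}[Choice of Labels]\label{lem-labels}
For all large $N$ there is a list of $N^2$ labels such that:
\begin{enumerate}[(a)]
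\item each $i\in[N]$ belongs to $S$ for at least $(1-2\theta)N^2$ labels;
\item each subset of $\mathbb F_q^2$ with at least $Lq/4$ points is disjoint
from $T$ for fewer than $N$ labels;
\item for each $w\in\R^N$, fewer than $N$ labels are unbalanced for $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw all components of all labels independently. Each point enters $T$ with
probability $\theta/q$, the class $j_i$ is uniform, and
$\P(\kappa_i\ge a)=2^{-a}$ for $a=0,\dots,\ell$.

(a) We have $\P(i\in S)\ge1-\theta$. By Hoeffding's inequality \cite{Hoe}, (a)
fails with probability at most $N\exp(-2\theta^2N^2)$.

(b) A given set of at least $Lq/4$ points misses $T$ with probability at most
$\exp(-\theta L/4)\le N^{-3}$. There are at most $2^N$ such sets, and at most
$N^{2N}$ ways to select $N$ positions in the list. So (b) fails with
probability at most $(2/N)^N$.

(c) First fix $T,w,v_0,v$ and a nonzero $\tau\ge0$. Then
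$\phi_i=b_i+\delta\kappa_i\tau_{j_i}$ for constants $b_i$. Let
$\bar\tau=\max_j\tau_j\ge\one'\tau/L$, and let $a$ be the least integer in
$\{0,\dots,\ell\}$ with $b_i+\delta a\bar\tau>0$. If there is none, then
$\phi_i\le0$ always. Otherwise $\P(\phi_i>0)\le2^{-a}$, which is at most $1/N$
if $a=\ell$. If $a<\ell$, the event that $\kappa_i\ge a+1$ and
$\tau_{j_i}=\bar\tau$ has probability at least $2^{-a}/(2L)$ and implies
$\phi_i>\delta\one'\tau/L$. Summing over $i$,
\[
\E Z_0\le2L\,\E Z_1+1 .
\]
A sum $Z$ of independent indicators satisfies
$\E\exp(\pm Z)\le\exp((e^{\pm1}-1)\E Z)$. Hence each of the events
$Z_0\ge2\E Z_0+\beta$ and $Z_1\le\frac12\E Z_1-\beta$ has probability at most
$\exp(-\beta)$. Inequality \eqref{unbal} implies one of them, so it has
probability at most $2\exp(-\beta)$.

Now select $N$ positions in the list and condition on their sets $T$. Let them
share $w$, and give each its own $(v_0,v,\tau)$. This makes $N(r+1)$ real
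parameters. List the linear forms $\phi_i$ and $\phi_i-\delta\one'\tau/L$ in
these parameters, for every selected position, every $i$, and every possible
value of $(\kappa_i,j_i)$. There are $2N^2(\ell+1)L<N^3$ forms. For $P$ linear
forms on $\R^d$, the set of forms that are positive takes at most $(P+1)^d$
values, by Sauer's lemma \cite{Sau}. So there are at most $N^{3N(r+1)}$
positivity patterns.

All the counts $Z_0,Z_1$ are determined by the pattern, the shifts and the
classes. It therefore suffices to test one admissible parameter vector for each
pattern, chosen before the shifts and classes are drawn. By independence, the
probability that the $N$ selected labels are all unbalanced for a common $w$ is
at most
\[
N^{3N(r+1)}\big(2\exp(-\beta)\big)^N=(2/N^3)^N .
\]
Thus (c) fails with probability at most $(2/N)^N$. The three failure
probabilities sum to less than $1$ for large $N$.
\end{proof}

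The next lemma is the only property of the code that we need. Define the
\emph{load} of a point $t\in\mathbb F_q^2$ by
$\psi_t(\lambda)=\sum_{i:\,t\in G_i}\lambda_i=\sqrt q\,(U\lambda)_t$.

\begin{lemma}[Heavy Points]\label{lem-heavy}
Let $\lambda^*\in\R^N_+$, let $H$ index $L-1$ largest entries of $\lambda^*$,
and let $\zeta=\lambda^*(H^c)$. Call $t$ \emph{heavy} if
$\psi_t(\lambda^*)\ge\zeta/(2q)$. There are at least $Lq/4$ heavy points.
\end{lemma}

\begin{proof}
If $\zeta=0$, all $q^2$ points are heavy. Otherwise the other points have total
load less than $q\zeta/2$. So the indices $i$ for which at most half of $G_i$
is heavy have total $\lambda^*$-mass less than $\zeta$. By the definition of
$\zeta$, at least $L$ indices remain. The graphs of $L$ of them contain at
least $Lq/2-L^2\ell/2\ge Lq/4$ distinct heavy points.
\end{proof}

Fix $\xi$ and $x$, and let $p^*=\Pi_\cK x$ and $p=\Pi_{\cK_\omega}x$. Both
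solve quadratic programs with linear constraints, so multipliers exist. For
$p^*$ we fix $\lambda^*\ge0$, independently of $\omega$, with
\begin{equation}\label{kkt1}
p^*=x-\sum_i\lambda_i^*a_i,\qquad a_i'p^*\le0,\qquad\lambda^*_ia_i'p^*=0 .
\end{equation}
For $p$ there are $\lambda\ge0$ and $\tau\ge0$ with
\begin{equation}\label{kkt2}
\begin{gathered}
p=x-\sum_i\lambda_ia_i,\qquad a_i'p\le h_i'\tau,\qquad
\lambda_i(a_i'p-h_i'\tau)=0,\\
\sum_i\lambda_ih_i\le0,\qquad\sum_i\lambda_ih_i'\tau=0 .
\end{gathered}
\end{equation}
Let $H$, $\zeta$ and the heavy points be those of $\lambda^*$.

\begin{lemma}[The Slack Controls the Multipliers]\label{lem-slack}
If $T$ contains a heavy point, then
$\theta^2\lambda(H^c)\le45q^3\,\one'\tau$.
\end{lemma}

\begin{proof}
Let $\mu=\lambda-\lambda^*$ and $\Delta=\|p^*-p\|/\theta$. Since
$p^*-p=\sum_i\mu_ia_i$, we have
\[
\theta^2\Delta^2=(\one'\mu)^2+\theta^2\|\mu\|^2+\theta^2\|U\mu\|^2 .
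\]
Hence $|\one'\mu|\le\Delta$, $\sum_{i\in H}|\mu_i|\le\sqrt L\Delta$, and
$|\psi_t(\mu)|\le\sqrt q\Delta$ for all $t$. As $1+\sqrt L\le\sqrt q$,
\begin{equation}\label{tail}
\lambda(H^c)=\zeta+\one'\mu-\mu(H)\le\zeta+\sqrt q\Delta .
\end{equation}
Because $|H|<L$, some class $j$ contains no index of $H$. The $j$th coordinate
of $\sum_i\lambda_ih_i\le0$ reads
\[
\lambda(S^c)\le\sum_{i:\,j_i=j}\delta\kappa_i\lambda_i
\le\frac{\lambda(H^c)}{4q}.
\]
Let $t\in T$ be heavy. Every $i$ with $t\in G_i$ lies outside $S$, so
\[
\frac\zeta{2q}\le\psi_t(\lambda^*)\le\lambda(S^c)+\sqrt q\Delta
\le\frac{\zeta+\sqrt q\Delta}{4q}+\sqrt q\Delta .
\]
Thus $\zeta\le(4q+1)\sqrt q\Delta$. Together with \eqref{tail}, this gives
\begin{equation}\label{l1}
\lambda(H^c)\le5q^{3/2}\Delta,\qquad
\|\mu\|_1\le\sqrt L\Delta+\zeta+\lambda(H^c)\le9q^{3/2}\Delta .
\end{equation}
By \eqref{kkt1}, $\sum_i\mu_ia_i'p^*\le0$. By \eqref{kkt2},
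$\sum_i\mu_i(a_i'p-h_i'\tau)\ge0$. Therefore
\[
\theta^2\Delta^2=\sum_i\mu_ia_i'(p^*-p)\le-\sum_i\mu_ih_i'\tau
\le\|\mu\|_1\,\one'\tau .
\]
The second bound in \eqref{l1} yields $\theta^2\Delta\le9q^{3/2}\one'\tau$, and
the first completes the proof.
\end{proof}

\paragraph{Proof of Theorem \ref{thm-sparse}.}
Take the labels of Lemma~\ref{lem-labels}.

(a) Let $x\notin\cK$ and let $i$ maximize $a_i'x$. Raising $s$ by $a_i'x$ moves
$x$ into $\cK$, so $\dist(x,\cK)\le a_i'x$. If $i\in S$, then \eqref{sandwich}
gives $\dist^2(x,\cK_\omega)\ge(a_i'x)^2/(1+\theta)$. So the cones satisfy
\eqref{reg} with the constant $(1-2\theta)/(1+\theta)\ge\rho_1$. In particular
their intersection is $\cK$. Now apply Lemma~\ref{lem-cone}(b).

(b) Let $w_i=a_i'x$. By Lemmas \ref{lem-labels} and \ref{lem-heavy}, for all
but $2N$ labels the set $T$ contains a heavy point and the label is not
unbalanced for $w$. Take such a label and let $I=\{i\mid\lambda_i>0\}$. The
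conditions \eqref{kkt2} also certify that $p=\Pi_{\cK_{\omega,I}}x$, so it
remains to bound $|I|$.

If $\tau=0$, then $I\subset H$ by Lemma~\ref{lem-slack}. Otherwise use
\eqref{phi} with $v_0=\one'\lambda$ and $v=\theta^2U\lambda$. Substituting the
formula for $p$ gives $a_i'p-h_i'\tau=\phi_i-\theta^2\lambda_i$. By
\eqref{kkt2},
\[
\theta^2\lambda_i=\max\{\phi_i,0\},\qquad\text{and so}\qquad|I|=Z_0 .
\]
Every index counted by $Z_1$ has $\theta^2\lambda_i>\delta\one'\tau/L$. Hence
Lemma~\ref{lem-slack} gives $Z_1\le L+45q^3L/\delta$. Since \eqref{unbal}
fails,
\[
|I|\le8L(L+180q^4L\ell+\beta)+\beta+2=O(\ell^{11}).
\]
\hfill$\square$

\paragraph{Proof of Theorem \ref{thm-dim}.}
Pad the families of Theorem~\ref{thm-sparse}, so that $m\le N^2/\rho$ and
$\nu\le4\rho$. The collection has one family for each $\xi$. Let
$f=(1,0,-\frac\theta N\sum_iu_i)$. Say that $\hat x=(\hat s,\hat y,\hat z)$ is
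\emph{aligned} with $\xi$ if $\hat y\ne0$ and
$\xi'\hat y\le-\frac12\sqrt N\|\hat y\|$.

\smallskip\noindent\emph{Accurate outputs are aligned.}
Averaging the inequalities $a_i'x\le0$ gives
\begin{equation}\label{avg}
f'x\ge\theta\,\xi'y/N,\qquad\forall\ x\in\cK .
\end{equation}
The point $(-\theta,-\xi,0)/\sqrt{2N}$ lies in $\cX$. Hence
$\min_\cX f'x$ lies between $-\theta/\sqrt N$ and $-\theta/\sqrt{2N}$.

For the linear objective, suppose that $\err(\hat x)\le\theta/(8\sqrt N)$. By
\eqref{avg}, the $y$-part $\tilde y$ of $\Pi_\cX\hat x$ has
$\xi'\tilde y\le-(1/\sqrt2-1/8)\sqrt N$. Also $\|\hat y-\tilde y\|\le1/32$. So
$\xi'\hat y\le-0.55\sqrt N$ and $\|\hat y\|\le33/32$, and $\hat x$ is aligned.

For the quadratic objective, Lemma~\ref{lem-cone} shows that
$x^*=\Pi_\cK(-f)$, that $\|x^*\|\ge\theta/\sqrt{2N}$, and that
$f'x^*=-\|x^*\|^2$. By \eqref{avg}, $\xi'y^*\le-\|x^*\|\sqrt{N/2}$. Suppose
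that $\|\hat x-x^*\|^2\le\theta^2/(128N)$. Then
$\|\hat x-x^*\|\le\|x^*\|/8$, so $\xi'\hat y\le-0.58\sqrt N\|x^*\|$ and
$\|\hat y\|\le\frac98\|x^*\|$. Again $\hat x$ is aligned.

\smallskip\noindent\emph{Aligned outputs are unlikely.}
We count transcripts, as is standard in information-based lower bounds
\cite{NY,BGP}. Let $\xi$ be uniform and put $K=40cN/\ln^{12}N$. The expected
number of informative draws is $\nu kM\le K/10$. Call a draw
\emph{exceptional} if its label is among those excluded by
Theorem~\ref{thm-sparse}(b) for the current query. Given $\xi$ and the query,
each index in a call is uniform, so it is exceptional with probability at most
$2N/m=2\nu/N$. Call a run \emph{regular} if it has at most $K$ informative
draws and no exceptional draw. For small $c$, the run is regular with
probability at least $9/10-2\nu kM/N\ge4/5$.

Fix the random seed of the method and all the drawn indices. These are
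independent of $\xi$. In a regular run, by Theorem~\ref{thm-sparse}(b) and
Lemma~\ref{lem-cone}(a), each informative reply is determined by the query
together with a set $I$ of size at most $R$ and the signs $(\xi_i)_{i\in I}$.
There are at most $(2N+1)^R$ such signed sets. The other replies are determined
by the query. So, as $\xi$ varies, regular runs produce at most
\[
(2N+1)^{RK}\le\exp(N/16)
\]
different outputs, provided that $c$ is small. By Hoeffding's inequality, a
fixed output is aligned with a fraction at most $\exp(-N/8)$ of the sign
vectors. The output is therefore aligned with probability at most
$1/5+\exp(-N/16)\le1/2$. The same bound holds for some fixed $\xi$, and the
theorem follows after decreasing $c$ if necessary. \hfill$\square$

\section{Exact Convergence Rates}

If the dimension may be very large and $\cX$ may have empty interior, the
logarithmic factors can be removed. The construction in this section has its
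own notation.

\subsection{A Lower Bound without Logarithms}

\begin{theorem}[Dimension-Free Lower Bound]\label{thm-sharp}
Let $0<\rho\le1/100$, $N\ge64$ and $c=10^{-7}$. For some finite $n$ and $m$
there is a collection of families, satisfying Assumptions \ref{a1} and
\ref{a2}, that is $(N,c)$-hard for $k$ calls whenever $kM\le cN/\rho$.
\end{theorem}

Let $b_i=(3N)^{-i}$ for $i\in[N]$, let $\delta=b_N$, and let
$r=200(N+1)^2/\delta^2$. Write $x=(s,y,z)$ with $y=(y_1,\dots,y_N)$ and
$y_i,z\in\R^r$. A family in the collection is specified by standard basis
vectors $v_1,\dots,v_N\in\R^r$. Define
\[
g_i(x)=v_i'y_i+b_i\|y\|-s,\qquad
\cK=\{x\mid z=0,\ g_i(x)\le0,\ \forall i\in[N]\}.
\]
A label is now a pair $\omega=(j,\pi)$, where $j\in[r]$ and $\pi$ is a
permutation of $[N]$. With $h_i=3-\pi(i)^{-1/2}\in[2,3)$, let
\[
\cK_{\omega,I}=\{x\mid\|z_{-j}\|\le z_j,\ \ g_i(x)\le h_iz_j,\ \forall i\in I\},
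\qquad\cK_\omega=\cK_{\omega,[N]}\supset\cK .
\]
As before, $\cX=\cK\cap\cB$ and $\cX_\omega=\cK_\omega\cap\cB$. The coordinate
$z_j$ plays the role of the slack $\tau$. A method cannot neutralize it,
because $j$ is drawn after the query.

\begin{lemma}\label{lem-reg2}
For a uniform label, \eqref{reg} holds with constant $1/100$. In particular
$\cap_\omega\cX_\omega=\cX$.
\end{lemma}

\begin{proof}
Fix $x$. All but at most $16$ values of $j$ have $z_j\le\|z\|/4$. Take such a
label, let $d=\dist(x,\cK_\omega)$, and let $\tau$ be the $z_j$-coordinate of
$\Pi_{\cK_\omega}x$. Then $\tau\le\|z\|/4+d$ and $\|z\|\le\sqrt2\,\tau+d$.
These give $\|z\|\le4d$ and $\tau\le2d$. Each $g_i$ is $2$-Lipschitz, so
$g_i(x)\le3\tau+2d\le8d$. Setting $z=0$ and raising $s$ by $8d$ shows that
$\dist^2(x,\cK)\le80d^2$. These labels have probability at least $4/5$, and
Lemma~\ref{lem-cone}(b) finishes the proof.
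\end{proof}

Say that a coordinate $a$, or the vector $e_a$, is \emph{small} for
$w\in\R^r$ if $|w_a|\le\delta\|w_{-a}\|$. Any other coordinate has
$w_a^2>\delta^2\|w\|^2/2$. So a uniformly random coordinate fails to be small
with probability at most
\begin{equation}\label{small}
\frac2{\delta^2r}=\frac1{100(N+1)^2}.
\end{equation}
Given $\pi$ and $I\subset[N]$ with $|I|\le N/4$, let $i_0$ be the least index
outside $I$. Let $R\ge64$ be the least integer such that at least $R/2$ indices
$i\notin I$ have $\pi(i)\le R$. It exists, since $N$ qualifies. Put
\[
I^+=I\cup\{i_0\}\cup\{i\mid\pi(i)\le4R\}.
\]

\begin{lemma}[Few New Inequalities]\label{lem-new}
Let $|I|\le N/4$.
\begin{enumerate}[(a)]
\item For uniform $\pi$, $\E|I^+\setminus I|\le261$.
\item If $j$ is small for $z$, and $v_i$ is small for $y_i$ for every
$i\notin I$, then $\Pi_{\cK_\omega}x=\Pi_{\cK_{\omega,I^+}}x$.
\end{enumerate}
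\end{lemma}

\begin{proof}
(a) If $R>a\ge64$, more than half of the $a$ indices with $\pi(i)\le a$ lie in
$I$. By Hoeffding's inequality for sampling without replacement \cite{Hoe},
this has probability at most $\exp(-a/8)$. So $\E R\le65$, and
$|I^+\setminus I|\le4R+1$.

(b) Let $p=(\bar s,\bar y,\bar z)=\Pi_{\cK_{\omega,I^+}}x$ and $\tau=\bar z_j$.
It suffices to show that $p\in\cK_\omega$. The point $(1,0,0)$ satisfies the
inequalities $g_i\le h_iz_j$ strictly. Hence there are multipliers
$\lambda_i\ge0$, zero outside $I^+$, such that $p$ minimizes the associated
Lagrangian over the cone $\|z_{-j}\|\le z_j$. This minimization separates over
$s$, $y$ and $z$.

The vector $\bar z$ is the projection of $z+\mu e_j$ onto that cone, where
$\mu=\sum_i\lambda_ih_i$. The formula for projection onto a second-order cone
gives $\tau\ge\frac12(z_j+\mu+\|z_{-j}\|)$. As $j$ is small and $h_i\ge2$,
\begin{equation}\label{mass}
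\sum_i\lambda_i\le\tau .
\end{equation}
The proximal map of a multiple of the norm is a shrinkage. So there is
$\gamma\in[0,1]$ with $\bar y_i=\gamma(y_i-\lambda_iv_i)$ for all $i$. In
particular $\bar y_i$ and $\gamma y_i$ agree outside the coordinate $v_i$. By
smallness,
\begin{equation}\label{shrink}
|v_i'\bar y_i+\gamma\lambda_i|=\gamma|v_i'y_i|\le\delta\|\bar y\|,
\qquad\forall\ i\notin I .
\end{equation}

Suppose that $g_i(p)>h_i\tau$ for some $i\notin I^+$. Since $\lambda_i=0$,
\eqref{shrink} gives $-\bar s>h_i\tau-(b_i+\delta)\|\bar y\|$. For
$a\in I^+\setminus I$, use \eqref{shrink} and $g_a(p)\le h_a\tau$ to obtain
\[
\lambda_a\ge(b_a-\delta)\|\bar y\|-\bar s-h_a\tau
>(h_i-h_a)\tau+(b_a-b_i-2\delta)\|\bar y\| .
\]
Sum this over $Q=\{i_0\}\cup\{a\notin I\mid\pi(a)\le R\}$. Since $\pi(i)>4R$,
we have $h_i-h_a\ge1/(2\sqrt R)$ when $\pi(a)\le R$, and $h_i-h_{i_0}\ge-1$.
So the coefficients of $\tau$ add up to at least $\sqrt R/4-1\ge1$. Since
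$i>i_0$, we have $b_i+2\delta\le3b_i\le b_{i_0}/N$. So the coefficients of
$\|\bar y\|$ have a nonnegative sum. Thus $\lambda(Q)>\tau$, contradicting
\eqref{mass}.
\end{proof}

\paragraph{Proof of Theorem \ref{thm-sharp}.}
List all labels equally often, with enough repetitions that
$m_0\ge100(N/\rho)^2$, and pad. Then $\nu\le200\rho$. Replacing the $kM$ draws
by independent uniform draws changes any probability by at most
$(kM)^2/m\le1/100$. We make this replacement, and we choose $v_1,\dots,v_N$
independently and uniformly.

As in \cite{WS}, we compare the run with a simulation that does not use the
undiscovered directions. Start with $I=\emptyset$ and process the draws in
order. At an informative draw, answer with the projection onto
$\cK_{\omega,I^+}\cap\cB$ and replace $I$ by $I^+$. Abort if $|I|>N/4$. By
Lemma~\ref{lem-new}(a), the final set has expected size at most
$261\nu kM\le52200cN$. So the simulation aborts with probability at most
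$1/10$.

Condition on all the randomness except the vectors $v_i$ and the components $j$
of the labels. This fixes the successive sets $I$. Suppose that there is no
abort. Each informative draw enlarges $I$, so there are at most $N$ of them. At
each one, the simulated query is independent of the current $j$ and of the
$v_i$ with $i\notin I$. Likewise the simulated output is independent of the
$v_i$ outside the final set $I$.

By \eqref{small}, with probability at least $99/100$ the hypothesis of
Lemma~\ref{lem-new}(b) holds at every informative draw, and $v_i$ is small for
$\hat y_i$ for all $i$ outside the final set. In that case the simulated and
true runs coincide, by induction and Lemma~\ref{lem-cone}(a). Consequently, for
some fixed $v_1,\dots,v_N$, with probability at least $1/2$ the true output
satisfies
\begin{equation}\label{blind}
v_i'\hat y_i\ge-\delta\|\hat y\|\qquad\text{for at least $3N/4$ indices } i.
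\end{equation}

Let $f=(1,0,0)$. The point with $y_i=-v_i/\sqrt{2N}$, $z=0$ and
$s=-1/\sqrt{2N}+b_1/\sqrt2$ lies in $\cX$. Hence
$\min_\cX s\le-2/(3\sqrt N)$.

For the linear objective, take an index $i$ as in \eqref{blind}. Since
$\|\hat y\|\le1+\dist(\hat x)$,
\[
F(\Pi_\cX\hat x)\ge v_i'\hat y_i-\dist(\hat x)\ge-\delta-2\dist(\hat x).
\]
So $\err(\hat x)\ge2/(3\sqrt N)-\delta\ge1/(2\sqrt N)$.

For the quadratic objective, Lemma~\ref{lem-cone} gives $x^*=\Pi_\cK(-f)$ and
$v_i'y_i^*\le s^*=-\|x^*\|^2\le-4/(9N)$ for all $i$. If $\|\hat y\|>2$, then
$\|\hat x-x^*\|\ge1$. Otherwise every index in \eqref{blind} has
$v_i'(\hat y_i-y_i^*)\ge4/(9N)-2\delta\ge1/(3N)$. In both cases
$\|\hat x-x^*\|^2\ge1/(12N)$. \hfill$\square$

\subsection{Summary and Discussions}

\begin{corollary}[Minimax Rates]\label{cor}
Consider all problems that satisfy Assumptions \ref{a1} and \ref{a2}, and all
methods and batch sizes.
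\begin{enumerate}[(a)]
\item Let $\rho\le1/100$ and let $n$ be unrestricted. With $K$ projected points
in total, the best worst-case value of $\E[\err(\hat x)]$ is
$\Theta(BD\min\{1,(\rho K)^{-1/2}\})$. Over $\sigma$-strongly convex
objectives, with $D$ unrestricted, that of $\E\|\hat x-x^*\|^2$ is
$\Theta(B^2\sigma^{-2}\min\{1,(\rho K)^{-1}\})$. The constants are absolute.
\item Let $\rho\le\rho_0<1$, and let $n$ and $BD/\epsilon$ exceed a constant
depending on $\rho_0$. The number of projected points needed for
$\err(\hat x)\le\epsilon$ with probability $3/4$ is
$\min\{n,(BD/\epsilon)^2\}/\rho$, up to factors polylogarithmic in $n$,
$BD/\epsilon$ and $1/\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the lower bounds, use Theorem~\ref{thm-sharp} with
$N=\max\{64,\lceil\rho K/c\rceil\}$ and Theorem~\ref{thm-dim} with
$N=\lfloor\min\{n/2,(cBD/(2\epsilon))^2\}\rfloor$. The upper bounds follow from
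Proposition~\ref{prop} and Markov's inequality. When $\rho K<1$ output $0$,
noting that strong convexity and Assumption~\ref{a1} force $D\le B/\sigma$.
\end{proof}

Part (a) limits what multiple constraints can achieve. For every $M$, a method
needs $\Omega(B^2D^2/(\rho M\epsilon^2))$ iterations, even if it stores all
past cuts and uses momentum. So the superlinear gain observed in \cite{WCLG} on
support vector machines cannot become a guarantee under \eqref{reg}. For $M=1$,
the only possible improvements to the optimality bounds of \cite{WCLG} are the
tuning of the stepsize and the removal of the factor $\log k$.

The loss comes from receiving projected points instead of sets. In the example
of Section 3, each inequality $a_i'x\le0$ is enforced by at least a fraction
$\nu(1-2\theta)\ge\rho$ of the sets. So a batch of
$M=\lceil2\ln N/\rho\rceil$ sets has intersection exactly $\cX$ with
probability at least $1-1/N$. One projection of $-f$ onto this intersection
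solves the quadratic problem, and after normalization the linear one. The
polyhedral scheme replaces each sampled set by a supporting half-space. With
the same batch size it needs $\Omega(N/\log^{13}N)$ iterations to reach the
accuracy of Theorem~\ref{thm-dim}, and so does every other use of the projected
points.

Our bounds are stated in terms of $\rho$. The theorems of \cite{WCLG} display
the value $\eta/m$, which is valid in \eqref{reg} whenever
$\eta\,\dist^2(x)\le\max_\omega\dist^2(x,\cX_\omega)$. In our examples $\eta$
is a constant and $m$ grows with the accuracy, so $\eta/m$ is far smaller than
$\rho$. We do not claim that the bounds with $\eta/m$ in place of $\rho$ are
tight, and for this reason there is no conflict with \cite{KBB}.

\section{Conclusion}

Under the regularity condition \eqref{reg}, constraint sampling by itself
forces the $1/\sqrt k$ rate of random projection methods. This is so even for a
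known linear objective. Up to logarithms it remains so for well-rounded
feasible sets and for $\rho$ close to $1$.

We have not tried to optimize the exponent $12$ in Theorem~\ref{thm-dim}, and
we do not know whether any logarithm is needed there. Our sampled sets combine
many inequalities, so the results do not apply to families of single
half-spaces. Both proofs require the query to be chosen before the set is
drawn. It remains open how much is gained when each sampled set can be queried
adaptively a bounded number of times.

\end{document}
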